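# A Short Proof of the Representation of AMP Chain Graph Models by Largest Deflagged Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Roverato and Studený (2006) proved that every AMP Markov equivalence class of chain graphs has a unique *largest deflagged graph*, obtained from any member of the class by a deflagging procedure followed by a component merging procedure. We give a short proof of this theorem, including the correctness of both procedures in their original form. It rests on two observations. First, deflagging always directs a line towards the node with more free line endings, and so creates no semi-directed cycle. Second, a chain graph admits a legal merging as soon as one of its arrows is missing from some strongly equivalent graph. The existence of the representative then needs no separate argument. The only external result used is the characterization of AMP Markov equivalence by triplexes.

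**Keywords:** chain graph, AMP Markov equivalence, strong equivalence, largest deflagged graph, legal merging, height function

## 1. Introduction

The subject of this paper is the graphical representation of chain graph models under the AMP Markov property of Andersson, Madigan and Perlman (2001). Several chain graphs may describe one model, so one would like to single out a member of each Markov equivalence class and compute it from any other member.

Under the LWF Markov property, every class has a largest graph (Frydenberg, 1990). An AMP class may have none. Roverato and Studený (2006), cited below as RS, overcame this by dividing the class into *strong equivalence* classes. They showed that one of these consists of the graphs without avoidable flags, and that it has a largest element, the *largest deflagged graph*. They also gave two procedures which together construct it.

Their proof treats existence and construction separately. It goes through ten auxiliary facts, several of which analyze semi-directed cycles case by case. It also relies on Lemma 4 of Andersson et al. (2001), Consequence 2.5 of Volf and Studený (1999) and Theorem 8 of Roverato (2005).

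Related work covers parts of the same ground. Legal merging was introduced for graphs without flags by Studený (2004), and is discussed further by Studený, Roverato and Štěpánová (2009). Andersson and Perlman (2006) show, through an analysis of shortest semi-directed cycles, that the AMP essential graph belongs to its class; this graph has no avoidable flags either. Peña (2013, 2017) works with other systems of blocking rules and excludes cycles, as RS do, by examining the first offending triangle that the rules produce. Merging and splitting within a whole AMP class are studied by Sonntag and Peña (2015); see the account in Peña (2017).

Our aim is to prove the entire theorem of RS without any analysis of cycles. The simplification comes from three points.

1. The number of free line endings at a node orders the components created by a deflagging step (Lemma 10). This replaces Facts 6–9 of RS.

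2. A legal merging can be found by comparing a graph with *any* strongly equivalent graph that lacks one of its arrows, whether or not that graph is larger (Proposition 7). This replaces both the construction of suprema and the sandwich lemma, that is, Lemma 11 and Facts 1–5 of RS.

3. Both existence statements are read off from the graphs at which the procedures stop. None of the three imported results is needed.

The definitions, the procedures and the main theorem are due to RS. The extremal choice of an arrow in Proposition 7 is the one Chickering (1995, Lemma 2) used to find a covered edge in an acyclic directed graph. Peña (2017, Lemma 2) makes a related choice for two comparable chain graphs. The verification of triplexes in Theorem 11, and the proofs of Proposition 12 and Corollary 13, are condensed versions of arguments in RS.

Section 2 fixes the notation and Section 3 states the theorem. Sections 4 and 5 treat merging and deflagging, respectively. Section 6 comments on two questions left open by RS. Three proofs are deferred to the Appendix.

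## 2. Basic Concepts

All graphs have the same finite set of nodes $N$. Two distinct nodes are either non-adjacent or joined by exactly one edge, which is a *line* $a - b$ or an *arrow* $a \to b$ with *tail* $a$ and *head* $b$. We write $a \Rightarrow b$, or $b \Leftarrow a$, if $a \to b$ or $a - b$.

The set of *parents* of $v$ in a graph $G$ is $\mathrm{pa}(v)=\{x : x\to v\}$, and $\mathrm{pa}(A)=\bigcup_{v\in A}\mathrm{pa}(v)$. We also put $\mathrm{ne}[v]=\{v\}\cup\{x : x - v\}$. These symbols always refer to the graph named $G$. The *components* of $G$ are the connected components formed by its lines. A set of nodes is *complete* if any two of its members are joined by a line.

A *height function* for $G$ is a map $g:N\to\mathbb R$ such that $g(a)=g(b)$ for every line $a - b$ and $g(a)<g(b)$ for every arrow $a\to b$. A *chain graph* (CG) is a graph that has a height function. This restates the usual requirement that the components can be ordered with all arrows pointing forwards. The type of every edge is determined by the heights of its nodes. Thus adjacent nodes of one component are joined by a line, and the following triangle rule holds in every CG.

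**(T)** If $x\Rightarrow y\Rightarrow z$ and $x,z$ are adjacent, then $x\Rightarrow z$. If one of the two given edges is an arrow, then $x\to z$.

Suppose that $x\to y\Leftarrow z$, where $x$ and $z$ are distinct and non-adjacent. This configuration is an *immorality* if $z\to y$ and a *flag* if $z - y$. In both cases the graph has the *triplex* $\langle\{x,z\},y\rangle$, with *center* $y$. By (T), we have the following description of flags in a CG.

**(F)** Given a line $y - z$, the configuration $x\to y - z$ is a flag iff $x\in\mathrm{pa}(y)\setminus\mathrm{pa}(z)$. Hence a line lies in a flag iff its nodes have different parent sets.

For CGs with the same adjacencies, $H$ is *larger* than $G$, written $H\ge G$, if every arrow of $H$ is an arrow of $G$. Every line of $G$ is then a line of $H$. The relation $\ge$ is a partial ordering.

## 3. Representation of AMP Equivalence Classes

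Two CGs are AMP Markov equivalent iff they have the same adjacencies and the same triplexes (Andersson et al., 2001, Theorem 5). Like RS, we work only with this graphical condition.

### 3.1 Strong Equivalence and Flag Ordering

**Definition 1** *(strong equivalence)*
Two CGs are *strongly equivalent* if they have the same adjacencies, the same immoralities and the same flags.

For CGs with the same adjacencies, this amounts to the following condition.

**(S)** An edge on which the two graphs differ lies in no triplex of either graph.

Let $\tau(G)$ be the set of arrows that lie in triplexes of $G$. Two members $G,H$ of an AMP equivalence class are strongly equivalent iff $\tau(G)=\tau(H)$. The next definition therefore gives a partial ordering.

**Definition 2** *(flag ordering, essential flag)*
Let $\mathcal G,\mathcal H$ be strong equivalence classes within an AMP equivalence class $\mathbb H$. In the *flag ordering*, $\mathcal H\succeq\mathcal G$ means that $\tau(H)\subseteq\tau(G)$ for $H\in\mathcal H$ and $G\in\mathcal G$. A flag is *essential* if it occurs in all members of $\mathbb H$.

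### 3.2 Largest Deflagged Graph

Here is the result to be proved. The two procedures are specified in Sections 4 and 5.

**Theorem 3** (Roverato and Studený, 2006) *Let $G$ be a CG and $\mathbb H$ its AMP equivalence class.*

1. *The flag ordering has a least element $\mathcal H^{\downarrow}$. It consists exactly of those members of $\mathbb H$ whose flags are all essential.*
2. *The deflagging procedure, applied to $G$, stops at a member of $\mathcal H^{\downarrow}$.*
3. *Every strong equivalence class has a unique largest graph. The component merging procedure reaches it from any member of that class, whichever legal mergings are chosen.*

*Consequently, deflagging followed by merging transforms $G$ into the largest graph of $\mathcal H^{\downarrow}$, called the largest deflagged graph, which depends on $\mathbb H$ only.*

Part 3 is Corollary 8 below. Parts 1 and 2 are Corollary 13.

## 4. Strong Equivalence

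In this section we show that legal merging stays within a strong equivalence class, and that it can stop only at a largest graph of the class.

### 4.1 Legal Merging of Components

**Definition 4** *(legal merging)*
Let $U$ and $L$ be components of a CG $G$ with at least one arrow from $U$ to $L$. *Merging* them means turning all such arrows into lines. Put $P=\mathrm{pa}(L)$ and $K=P\cap U$. The merging is *legal* if

- [i] $K$ is complete,
- [ii] $\mathrm{pa}(k)=P\setminus U$ for every $k\in K$,
- [iii] $\mathrm{pa}(l)=P$ for every $l\in L$.

**Proposition 5** *A legal merging in a CG $G$ yields a CG $G'$ strongly equivalent to $G$.*

**Proof** Take a height function for $G$ and lower its value on $L$ to its value on $U$. Arrows leaving $L$ still point upwards. So do the arrows from $P\setminus U$ to $L$, because by [ii] their tails are parents of a node of $U$. Hence $G'$ is a CG.

To verify (S), consider a changed edge $k\to l$, with $k\in K$ and $l\in L$. Any $x\ne k$ with $x\Rightarrow l$ in $G$ belongs to $K$, $P\setminus U$ or $L$. It is adjacent to $k$ by [i], [ii] or [iii], respectively. So the edge lies in no triplex of $G$. In $G'$, both $k$ and $l$ have the parent set $P\setminus U$, so by (F) the edge lies in no triplex of $G'$. ■

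### 4.2 Component Merging Procedure

The *component merging procedure* performs legal mergings until none is available. It terminates because each merging reduces the number of components.

**Definition 6** *(loose arrow)*
Let $G$ and $H$ be strongly equivalent CGs. An arrow $a\to b$ of $G$ is *loose* with respect to $H$ if it is not an arrow of $H$, that is, if $b\Rightarrow a$ in $H$.

**Proposition 7** *Let $G$ and $H$ be strongly equivalent CGs. If $G$ has a loose arrow with respect to $H$, then some legal merging in $G$ turns a loose arrow into a line.*

The proof is in the Appendix. Since $H$ need not be comparable with $G$, the proposition gives existence and construction together.

**Corollary 8** *The component merging procedure, started at a CG $G$, stops at the unique largest graph in the strong equivalence class of $G$.*

**Proof** The final graph $G^\dagger$ belongs to the class by Proposition 5. By Proposition 7, it has no loose arrow with respect to any member $H$. This says that $G^\dagger\ge H$. Uniqueness follows from the antisymmetry of $\ge$. ■

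The finer statements of RS on strong equivalence also follow, although Theorem 3 does not require them. Taking $H=G'$ in Proposition 7 shows that a merging which yields a strongly equivalent CG must be legal. This is the remaining half of their Proposition 15. Their Propositions 12 and 16 are contained in the next statement.

**Corollary 9** *If $G$ and $H$ are strongly equivalent CGs, then there is a least CG larger than both, and it is reached from $G$ by legal mergings.*

**Proof** Apply Proposition 7 until no arrow is loose with respect to $H$. The result is larger than both graphs. Let $F$ be any CG larger than $H$ and the current graph. The loose arrow involved in the next merging is a line of $F$, as are the lines within $U$ and $L$. Thus $U\cup L$ lies in one component of $F$, and $F$ is larger than the merged graph too. By induction, every CG larger than $G$ and $H$ is larger than the result. ■

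## 5. Deflagging Procedure

The deflagging procedure alternates between two algorithms. One labels the endings of lines, and the other uses the labels to direct some of the lines.

### 5.1 Labeling Algorithm

A line $u - v$ of a CG $G$ has two *endings*: the ending $(u,v)$ at $u$ and the ending $(v,u)$ at $v$. Initially all endings are *free*. For as long as possible, the *labeling algorithm* *blocks* a free ending $(u,v)$ that satisfies one of the following conditions.

- (a) There is a flag $x\to v - u$.
- (b) There is a line $x - u$ with $x\neq v$ and $x$ non-adjacent to $v$.
- (c) For some $w$, both $(u,w)$ and $(w,v)$ are blocked endings.

A condition that holds once continues to hold. The outcome is therefore the smallest set of endings closed under the three rules, regardless of their order of application. From now on, "blocked" and "free" refer to this outcome.

By (F), and because adjacent nodes of a component are joined by a line,

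$$
\begin{aligned}
\text{(a) holds for }(u,v)&\iff \mathrm{pa}(v)\not\subseteq\mathrm{pa}(u),\\
\text{(b) holds for }(u,v)&\iff \mathrm{ne}[u]\not\subseteq\mathrm{ne}[v].
\end{aligned}\tag{1}
$$

Call $u$ and $v$ *twins* if $\mathrm{pa}(u)=\mathrm{pa}(v)$ and $\mathrm{ne}[u]=\mathrm{ne}[v]$. By (1), a line with two free endings joins twins. Put

$$
\mathrm{fr}(u)=\{w : (u,w)\text{ is a free ending}\},\qquad \varphi(u)=|\mathrm{fr}(u)|.
$$

**Lemma 10** *Let $u - v$ be a line of a CG $G$. If it is blocked at $u$ and free at $v$, then $\varphi(u)<\varphi(v)$. If its endings are both blocked or both free, then $\varphi(u)=\varphi(v)$.*

**Proof** We first show that

$$
\mathrm{fr}(u)\subseteq \mathrm{fr}(v)\quad\text{whenever }(u,v)\text{ is blocked}.\tag{2}
$$

Let $w\in\mathrm{fr}(u)$, so that $w\ne v$. By (1), $v\in\mathrm{ne}[u]\subseteq\mathrm{ne}[w]$, and so $v - w$ is a line. If $(v,w)$ were blocked, rule (c) would block $(u,w)$. Hence $w\in\mathrm{fr}(v)$.

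If both endings are blocked, (2) gives $\varphi(u)=\varphi(v)$. If only $(u,v)$ is blocked, the inclusion is strict, because $u\in\mathrm{fr}(v)\setminus\mathrm{fr}(u)$.

If both endings are free, then $u$ and $v$ are twins. The transposition $\sigma$ of $u$ and $v$ maps lines to lines, and satisfies $\mathrm{pa}(\sigma x)=\mathrm{pa}(x)$ and $\mathrm{ne}[\sigma x]=\mathrm{ne}[x]$ for all $x$. By (1), it preserves rules (a) and (b). It also carries each instance of rule (c) to another. Thus it preserves the smallest set closed under the rules, and $\varphi(u)=\varphi(v)$. ■

### 5.2 Directing Algorithm

The *directing algorithm* replaces $u - v$ with $u\to v$ whenever the line is blocked at $u$ and free at $v$, and then discards the labels. The following is Theorem 19 of RS.

**Theorem 11** *The graph $G'$ obtained from a CG $G$ by labeling and directing is a CG with the same triplexes as $G$.*

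**Proof** Let $g$ be a height function for $G$. For small $\varepsilon>0$, the function $g+\varepsilon\varphi$ still increases along the arrows of $G$. By Lemma 10, it increases along the new arrows and is constant along the remaining lines. It is therefore a height function for $G'$.

A triplex $x\to y\Leftarrow z$ of $G$ could be lost only if a line $y - z$ became $y\to z$. This does not happen, because rule (a) blocks $(z,y)$. Conversely, let $x\to y\Leftarrow z$ be a triplex of $G'$. Then $x\Rightarrow y\Leftarrow z$ in $G$, which is a triplex unless both edges are lines. In that case rule (b) would block $(y,x)$, and $x\to y$ could not have arisen. ■

### 5.3 Overall Procedure

The *deflagging procedure* repeats labeling and directing until the graph no longer changes. Every round except the last removes a line, so the procedure terminates. Its output $\widehat G$ is *balanced*, by which we mean that every line has either two blocked or two free endings.

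**Proposition 12** *In a balanced CG $G$, a line with blocked endings is a line of every CG that is AMP equivalent to $G$.*

The proof is in the Appendix. We can now finish the proof of Theorem 3.

**Corollary 13** *Let $G$ be a CG with AMP equivalence class $\mathbb H$. The strong equivalence class of $\widehat G$ is the least element of the flag ordering. It consists exactly of the members of $\mathbb H$ whose flags are all essential.*

**Proof** By Theorem 11, $\widehat G\in\mathbb H$. Let $x\to y - z$ be a flag of $\widehat G$. Rule (a) blocks $(z,y)$, so Proposition 12 gives $y - z$ in every $H\in\mathbb H$. Since $H$ has the triplex $\langle\{x,z\},y\rangle$, it also has $x\to y$. Thus all flags of $\widehat G$ are essential.

Let $D\in\mathbb H$ be any graph with only essential flags, and let $H\in\mathbb H$. Each triplex of $D$ is either an immorality or a flag shared with $H$. In both cases, the arrows that $H$ has in this triplex are arrows of $D$. Hence $\tau(H)\subseteq\tau(D)$, and the class of $D$ is the least element. In particular, it equals the class of $\widehat G$. Conversely, every member of that class has the same flags as $\widehat G$, and these are essential. ■

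The converse of Proposition 12 holds as well. It is not needed for Theorem 3, and its proof is also in the Appendix.

**Proposition 14** *In a balanced CG $G$, a line with free endings is an arrow in some CG strongly equivalent to $G$.*

## 6. Conclusions

The representation theorem reduces to a count of free endings and to the choice of one extremal loose arrow. Once the two procedures are known to stay within the appropriate classes, their stopping conditions identify the representative.

We can also answer two questions from Section 7 of RS. The first is whether deflagging detects all lines shared by the whole AMP class. It does: by Propositions 12 and 14, these are precisely the lines of $\widehat G$ with two blocked endings.

The second is the conjecture that deflagging the largest deflagged graph produces the AMP essential graph. The arrows of the essential graph are those which occur in some member of the class and are reversed in none. As stated, the conjecture fails for the path $a - b - c$. This path is the largest deflagged graph of its class. It is also the essential graph, since the class contains both $a\to b\to c$ and $a\leftarrow b\leftarrow c$. However, the labeling algorithm blocks exactly the two endings at $b$, so deflagging returns $a\leftarrow b\to c$.

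## Appendix A. Proofs

### Proof of Proposition 7

Let $g$ and $h$ be height functions for $G$ and $H$, respectively. An arrow $a\to b$ of $G$ is loose iff $h(b)\le h(a)$.

**Fact 1** *Let $a\to b$ be loose. Then the following hold in $G$.*

1. *Every $x\ne a$ with $x\Rightarrow b$ is adjacent to $a$.*
2. *If $x\to b\Leftarrow z$ is a triplex, then $x\to a$ and $z\to b$. In particular, $b$ is not the center of a flag.*

**Proof** The first claim holds because, by (S), a loose arrow lies in no triplex. For the same reason, the nodes $x$ and $z$ in the second claim differ from $a$, and so both are adjacent to $a$. In $H$ we have $x\to b\Rightarrow a$ and $z\Rightarrow b\Rightarrow a$. By (T), $x\to a\Leftarrow z$ is a triplex of $H$, and it occurs with the same edges in $G$. Finally, $z\Rightarrow a\to b$ in $G$ gives $z\to b$. ■

**Fact 2** *If $a\to b$ is loose, then all nodes in the component of $b$ in $G$ have the same parents.*

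**Proof** Suppose not. Take a shortest path of lines $b=c_0,\dots,c_n=d,\ c_{n+1}=e$, with $n\ge0$, to a node $e$ with $\mathrm{pa}(e)\ne\mathrm{pa}(b)$. Then $\mathrm{pa}(d)=\mathrm{pa}(b)\neq\mathrm{pa}(e)$. By (F), the line $d - e$ lies in a flag, so it is also a line of $H$.

The path has no chord and contains no triplex in $G$, hence none in $H$. Thus, in $H$, $c_{i+1}\Rightarrow c_i$ implies $c_i\Rightarrow c_{i-1}$ for $1\le i\le n$. Going back along the path from $e$, we obtain

$$h(e)=h(d)\le h(b)\le h(a).$$

Since $a\in\mathrm{pa}(d)$, the arrow $a\to d$ is loose. By Fact 1(1) and (T), $a\to e$ in $G$, and this arrow is loose too. But one of $d$ and $e$ is the center of a flag, contrary to Fact 1(2). ■

Now choose a loose arrow $a\to b$ with $g(b)$ as small as possible and, for this $b$, with $g(a)$ as large as possible. Let $U$ and $L$ be the components of $a$ and $b$ in $G$. We check that their merging is legal.

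Condition [iii] is Fact 2, and it gives $P=\mathrm{pa}(b)$.

For [i], two distinct non-adjacent nodes $x,z\in K$ would form an immorality at $b$. Fact 1(2) would give $x\to a$, which is impossible within $U$.

For [ii], let $k\in K$, and suppose first that $k\to b$ is loose.

- Let $x\in\mathrm{pa}(k)$. Since $g(k)<g(b)$, the arrow $x\to k$ is not loose, so $x\to k\Leftarrow b$ in $H$. By (S), $x$ and $b$ are adjacent. Then (T), applied in $G$, gives $x\in P\setminus U$.
- Let $x\in P\setminus U$. By Fact 1(1), $x$ is adjacent to $k$, and the edge is not a line of $G$. If $k\to x$ in $G$, this arrow is not loose, since $g(x)<g(b)$. Then $h(b)\le h(k)<h(x)$, so $x\to b$ is loose with $g(x)>g(k)=g(a)$, contrary to the choice of $a$. Hence $x\in\mathrm{pa}(k)$.

Thus $\mathrm{pa}(k)=P\setminus U$ in this case, which includes $k=a$.

If $k\to b$ is not loose, then $h(k)<h(b)\le h(a)$. So the line $k - a$ of $G$, which exists by [i], is an arrow in $H$. By (S) and (F), $\mathrm{pa}(k)=\mathrm{pa}(a)=P\setminus U$. ■

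### Proof of Proposition 12

Let $H$ be AMP equivalent to $G$, with height function $h$. Let $C$ be a connected component of the graph formed by the lines of $G$ with blocked endings. We must show that $h$ is constant on $C$.

Let $M$ be the subset of $C$ on which $h$ is greatest, and suppose that $M\ne C$. Then some blocked ending $(u,v)$ has $u\in M$ and $v\in C\setminus M$. Fix a run of the labeling algorithm and take the first such ending to be blocked. Note that $v\to u$ in $H$. None of the rules can have blocked this ending.

- In case (a), $G$ has a flag $x\to v - u$. Since $v\to u$ in $H$, this triplex is missing from $H$.
- In case (b), $G$ has $x - u - v$ with $x,v$ distinct and non-adjacent. Rule (b) blocks $(u,x)$ as well, so $x\in C$ and $h(x)\le h(u)$. Then $v\to u\Leftarrow x$ is a triplex of $H$ that is missing from $G$.
- In case (c), the endings $(u,w)$ and $(w,v)$ were blocked earlier. Then $w\in C$, and one of these two endings leads from $M$ to $C\setminus M$, contrary to the choice of $(u,v)$. ■

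### Proof of Proposition 14

Let $u - v$ have free endings, so that $u$ and $v$ are twins. Consider any line $u - w$. If its endings are free, then $w$ is a twin of $u$. If they are blocked, then $v\in\mathrm{fr}(w)$ by (2). Since $G$ is balanced, $w$ is then a twin of $v$, and again of $u$. It follows that $\mathrm{ne}[u]$ is a complete component whose nodes all have the same parents.

Direct all lines at $u$ away from $u$. Lowering the height of $u$ slightly shows that the result is a CG $H$, and it contains $u\to v$. In $H$, the merging of $\{u\}$ and $\mathrm{ne}[u]\setminus\{u\}$ is legal and gives back $G$. By Proposition 5, the two graphs are strongly equivalent. ■
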